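# Isotone Linear Relaxations of All-Quadratic Programs: Simplices Lose at Most a Factor 4

Claude

*Autonomous unpublished manuscript*

**Abstract.** Raber's simplicial branch-and-bound method replaces each quadratic function by one affine underestimator. This underestimator can get worse when the simplex is bisected. We ask how much accuracy must be given up if the underestimator is to depend only on the partition set and never get worse when that set shrinks. For simplices we give an explicit rule of this kind whose error is at most 4 times that of the best affine underestimator, for every quadratic function in every dimension $n$. No smaller constant holds for all $n$. For polynomials of even degree $m$ the sharp constant is $m^2$. Other partition sets behave differently. For definite quadratic functions on polytopes with at most $N\ge 2n$ vertices, the optimal factor has order $\min\{n,\log N\}$. For quadratic functions on rectangles, its worst case has order $\sqrt n$. For translation invariant rules, a loss of order $\sqrt n$ persists even with $n/400$ affine pieces per function.

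**Key words:** Branch-and-bound, Inclusion isotonicity, Linear relaxation, Quadratically constrained quadratic programming, Simplices

## 1. Introduction

In branch-and-bound one expects a smaller partition set to give a better relaxation. We examine this expectation for the all-quadratic program

$$\min\{f^0(x):\ f^i(x)\le 0\ (i=1,\dots,p),\ x\in P\}, \tag{1}$$

where the $f^i$ are quadratic functions and $P\subset\mathbb R^n$ is a polytope. Raber [15] relaxes (1) over a simplex by replacing each $f^i$ with a single affine function. The resulting linear programs are much smaller than those of the rectangular method of Al-Khayyal et al. [1]. However, their optimal values can decrease under bisection (see Section 2). Is this a necessary consequence of using only one row per function?

Let $\mathcal K$ be a family of polytopes, called *cells*, and let $f$ be continuous. A *rule* for $f$ assigns to each $K\in\mathcal K$ an affine function $l_K$ whose *gap* $g_K:=f-l_K$ is nonnegative on $K$. The rule is *isotone* if

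$$K'\subset K\quad\Longrightarrow\quad l_{K'}\ge l_K\ \text{ on }K'. \tag{2}$$

Isotone rules give nested feasible sets and nondecreasing lower bounds, however the cells were reached. Conversely, (2) is necessary if the bounds are to be nondecreasing for every $P$, as the case of a single point $P$ shows. We compare a rule with the best possible error

$$\varepsilon(K):=\min\Big\{\max_{K}(f-l):\ l\text{ affine},\ l\le f\text{ on }K\Big\}.$$

The rule has *ratio* $\kappa$ if $g_K\le\kappa\,\varepsilon(K)$ on $K$ for every cell $K$.

Inclusion isotonicity is a basic requirement in interval analysis. It is known for the mean value form [5], for the Bernstein form [11] and for McCormick relaxations [13, 17]. The closest earlier work is that of Garloff, Jansson and Smith [7]. They prove that the convex hull of the Bernstein control points of a polynomial over a rectangle is isotone, and they show that two simpler enclosures, built from only a few control points, are not. Affine lower bounds for polynomials are constructed in [8], and derivative-based bounds over simplices in [10]. We know of no earlier affine rule on simplices that has been shown to be isotone with a ratio independent of the dimension.

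A second related subject is the chasing of nested convex bodies. Bubeck et al. [4], following Przesławski and Yost [14], use invariant means to show that the Steiner point is an optimal memoryless selector. We borrow the Steiner point and the use of invariant means. Their optimality proof averages over Minkowski sums of arbitrary bodies, so a different argument is needed when the number of vertices is limited. Finally, Boland et al. [3] show that the McCormick relaxation of a bilinear function loses a factor of order $\sqrt n$ against the convex hull in the worst case. Our rectangular bounds concern whole classes of isotone rules.

Unless stated otherwise, $f$ is the sum of $q(x):=x^TQx$ and an affine function, with $Q$ symmetric. We write $\|\cdot\|$ for the Euclidean norm, $\delta(K)$ for the diameter, $\rho$ for the spectral radius and $e_j$ for the unit vectors.

Section 2 constructs the simplicial rule. Section 3 proves that its constant is optimal and treats polynomials of higher degree. Polytopes with more vertices are studied in Section 4, and rectangles in Section 5.

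## 2. An isotone relaxation over a simplex

Let $S=[v_0,\dots,v_n]$ be an $n$-simplex, and let $Q=C+D$ with $C$ positive and $D$ negative semidefinite. The underestimator of [15] is the affine function with vertex values

$$f(v_i)-(v_i-v_0)^TC(v_i-v_0),\qquad i=0,\dots,n. \tag{3}$$

Take $f(x)=\|x\|^2$, $C=I$ and $S=[(0,0),(6,0),(1,3)]$. Then (3) gives the zero function. Bisection of the longest edge produces $S'=[(3,0),(6,0),(1,3)]$. Depending on which vertex of $S'$ serves as $v_0$, the minimum of the new underestimator over $S'$ is $-3$, $-24$ or $-4$. For $P=S'$ and $p=0$ the lower bound therefore drops under every numbering of the vertices. (The proof of Theorem 1 in [15] describes the bounds as nondecreasing, but it does not need this property.)

Our construction uses the fact that affine functions on a simplex can be prescribed freely at the vertices.

LEMMA 1. *For each $n$-simplex $S$ let $\psi_S$ be a concave function with $\psi_S\le f$ on $S$. Suppose that $\psi_{S'}\ge\psi_S$ on $S'$ whenever $S'\subset S$. Then the affine functions $l_S$ that agree with $\psi_S$ at the vertices of $S$ form an isotone rule.*

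*Proof.* Concavity gives $l_S\le\psi_S\le f$ on $S$. At a vertex $v$ of $S'\subset S$ we have $l_{S'}(v)=\psi_{S'}(v)\ge\psi_S(v)\ge l_S(v)$. Since $l_{S'}-l_S$ is affine, (2) follows. □

Interpolating a concave minorant is standard [12, 15]. The task is to find minorants that are both ordered and accurate.

THEOREM 1. *Let $f$ be quadratic, and let $l_S$ be the affine function with*

$$l_S(v_i)=f(v_i)-\max_{0\le j,k\le n}(v_i-v_j)^TQ(v_i-v_k),\qquad i=0,\dots,n. \tag{4}$$

*Then $S\mapsto l_S$ is an isotone rule of ratio $4$ on the $n$-simplices. Moreover, for every decomposition $Q=C+D$ as above,*

$$\max_S\,(f-l_S)\le\delta^2(S)\big(\rho(C)+\tfrac34\rho(D)\big). \tag{5}$$

*Proof.* For $y,z\in S$ the function $a_{yz}(x):=f(x)-(x-y)^TQ(x-z)$ is affine in $x$. Hence

$$\psi_S:=\min_{y,z\in S}a_{yz}$$

is concave, and it does not decrease when $S$ shrinks. The choice $y=x$ shows that $\psi_S\le f$ on $S$. Since $a_{yz}(x)$ is affine in $y$ and in $z$ separately, the minimum is attained at vertices. Thus (4) interpolates $\psi_S$, and Lemma 1 applies.

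Adding an affine function to $f$ adds the same function to $l_S$. To bound the ratio we may therefore assume $0\le f\le\varepsilon(S)$ on $S$. We have

$$q(x-y)=2f(x)+2f(y)-4f\big(\tfrac{x+y}2\big) \tag{6}$$

and $2(x-y)^TQ(x-z)=q(x-y)+q(x-z)-q(y-z)$. For $x,y,z\in S$ these identities give

$$a_{yz}(x)=2f\big(\tfrac{x+y}2\big)+2f\big(\tfrac{x+z}2\big)-2f\big(\tfrac{y+z}2\big)-f(x)\ \ge\ -3\varepsilon(S).$$

So $l_S\ge-3\varepsilon(S)$ and $f-l_S\le4\varepsilon(S)$ on $S$.

For (5), note that

$$(v_i-v_j)^TQ(v_i-v_k)=q\big(v_i-\tfrac{v_j+v_k}2\big)-\tfrac14q(v_j-v_k)\le\delta^2(S)\big(\rho(C)+\tfrac14\rho(D)\big).$$

If $x\in S$ has barycentric coordinates $\lambda_i$, then

$$f(x)-\sum_i\lambda_if(v_i)=-\tfrac12\sum_{i,j}\lambda_i\lambda_jq(v_i-v_j)\le\tfrac12\delta^2(S)\rho(D).$$

Adding the two estimates proves (5). □

REMARK 1. The values (4) are computed from the numbers $v_i^TQv_j$ in $O(n^3)$ operations, without decomposing $Q$. The linear programs keep the size they have in [15]. Since (5) implies Lemma 1 of [15], the convergence proof given there applies to the new relaxation.

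REMARK 2. No choice of $C$ gives (3) a ratio independent of $n$. Let $Q$ be a Sylvester–Hadamard matrix of order $n\ge2$, let $f=q$, and let $S=[0,e_1,\dots,e_n]$. Then $|f|\le1$ on $S$, so $\varepsilon(S)\le2$. Half of the eigenvalues of $Q$ equal $\sqrt n$, so every admissible $C$ has trace at least $n^{3/2}/2$. The gap of (3) at some $e_i$ is therefore $C_{ii}\ge\sqrt n/2$. On the other hand, (4) does not dominate (3) pointwise. For convex $f$ and $C=Q$ it lies below (3).

## 3. Optimality of the constant

Our lower bounds use cells of smaller dimension, and we first show that this is legitimate. For $N\ge n+1$ let $\mathcal P_N$ be the family of $n$-dimensional polytopes in $\mathbb R^n$ with at most $N$ vertices. Let $\overline{\mathcal P}_N$ consist of the polytopes of any dimension $d\le n$ with at most $N-n+d$ vertices. In particular, $\overline{\mathcal P}_{n+1}$ contains the simplices of all dimensions.

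LEMMA 2. *If a continuous function $f$ has an isotone rule of ratio $\kappa$ on $\mathcal P_N$, then it has one on $\overline{\mathcal P}_N$.*

*Proof.* Each $K\in\overline{\mathcal P}_N$ lies in the interior of a cell $\hat K\in\mathcal P_N$ arbitrarily close to $K$. Indeed, erect $n-\dim K$ successive low pyramids over $K$, and dilate the result slightly about an interior point.

Fix a finite subfamily and $0<\eta\le1$. Treat its members so that each comes after all members containing it. We can choose $\hat K$ so close to $K$ that $\varepsilon(\hat K)\le\varepsilon(K)+\eta$ and $\hat K\subset\hat K'$ for every member $K'\supset K$. The restrictions of $l_{\hat K}$ to $K$ then satisfy (2) on the subfamily, with gaps between $0$ and $\kappa(\varepsilon(K)+\eta)$.

For each $K$, the affine functions on $K$ with gap between $0$ and $\kappa(\varepsilon(K)+1)$ form a compact set. In the product of these sets, the conditions just obtained are closed and have the finite intersection property. By Tychonoff's theorem they can all be satisfied at once. □

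Next we construct a random increasing chain of simplices. Fix $0<\theta\le1$. Let $\xi_1,\dots,\xi_n$ be independent with values $1$ and $-\theta$ and mean zero, and let $\xi_t'$ be the value not taken by $\xi_t$. Put $X_0=0$ and

$$X_t=X_{t-1}+\xi_te_t,\qquad X_t'=X_{t-1}+\xi_t'e_t,\qquad S_t=[X_1',\dots,X_t',X_t].$$

LEMMA 3. *If a continuous function $f$ has an isotone rule of ratio $\kappa$ on the $n$-simplices, then*

$$\mathbb E f(X_n)-f(0)\le\kappa\,\mathbb E\,\varepsilon(S_n). \tag{7}$$

*Proof.* Extend the rule as in Lemma 2. Since $X_{t-1}\in[X_t,X_t']$, the sets $S_t$ are nested $t$-simplices and $0\in S_1$. The simplex $S_t$ is determined by $\xi_1,\dots,\xi_{t-1}$. As $l_{S_t}$ is affine and $\xi_t$ has mean zero, it follows that

$$\mathbb E\,l_{S_t}(X_t)=\mathbb E\,l_{S_t}(X_{t-1})\le\mathbb E\,l_{S_{t-1}}(X_{t-1})\qquad(t\ge2).$$

Hence $\mathbb E\,l_{S_n}(X_n)\le l_{S_1}(0)\le f(0)$. Now use $f(X_n)\le l_{S_n}(X_n)+\kappa\,\varepsilon(S_n)$. □

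THEOREM 2. *If an isotone rule for $f(x)=\|x\|^2$ on the $n$-simplices has ratio $\kappa$, then $\kappa\ge4n/(n+8)$.*

*Proof.* Take $\theta=1$. The left-hand side of (7) is $n$. The convex function $\|x-X_n/2\|^2$ differs from $f$ by an affine function. It equals $n/4$ at $X_n$ and $(n+8)/4$ at each $X_t'$. Thus $\varepsilon(S_n)\le(n+8)/4$. □

In higher degree the constant 4 becomes the constant of Markov's inequality for polynomials.

THEOREM 3. *Let $m\ge2$. Every polynomial of degree at most $m$ on $\mathbb R^n$ has an isotone rule of ratio $m^2$ on the $n$-simplices. Any ratio that can be achieved for all such polynomials and all $n$ is at least $m^2$ if $m$ is even, and at least $m^2-1$ if $m$ is odd.*

*Proof.* Let $T_m$ be the Chebyshev polynomial and $\tau(s):=\frac12(1+T_m(1-2s))$. Then $0\le\tau\le1$ on $[0,1]$ and $\tau'(0)=-m^2$. Moreover, $\tau$ takes the values $1,0,1,\dots$ at points $0=s_0<\dots<s_m=1$.

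For the upper bound, apply Lemma 1 to

$$\psi_S(x)=\min_{y\in S}\big\{f(y)+\nabla f(y)^T(x-y)\big\}.$$

If $\varepsilon(S)=0$, the gap vanishes. Otherwise we may normalize so that $\varepsilon(S)=1$ and $0\le f\le1$ on $S$. For $x,y\in S$ the expression in braces is $\varphi(0)+\varphi'(0)$, where $\varphi(s)=f(y+s(x-y))$. By Lagrange interpolation this equals $\sum_j\alpha_j\varphi(s_j)$ with

$$\alpha_0=1-\sum_{j\ge1}\frac1{s_j},\qquad\alpha_j=\frac1{s_j}\prod_{i\ne0,j}\frac{s_i}{s_i-s_j}\quad(j\ge1).$$

We have $\alpha_j\le0$ for even $j$ and $\alpha_j>0$ for odd $j$. The sum is therefore at least its value for $\varphi=\tau$, which is $1-m^2$. Hence $f-l_S\le m^2$.

For the lower bound, take $f(x)=\sum_i\tau(x_i)$. Then

$$\mathbb Ef(X_n)-f(0)=\frac{n\theta}{1+\theta}\Big(\tau(1)-\tau(0)+\frac{\tau(-\theta)-\tau(0)}{\theta}\Big).$$

Replacing each $X_t'$ by $X_{t-1}$ in a convex combination moves a point of $S_n$ by at most $1$ in the $\ell_1$-norm. The $i$-th coordinate of the new point lies between $0$ and $\xi_i$, and both points lie in $[-1,1]^n$. For each $i$ with $\xi_i=-\theta$, subtract from $\tau(x_i)$ its tangent at $0$. Bounding the oscillation of the resulting sum on $S_n$ gives

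$$\varepsilon(S_n)\le\#\{i:\xi_i=1\}+c\,\theta^2n+c,$$

where $c$ depends only on $m$. The first term has mean $n\theta/(1+\theta)$. Insert these expressions in (7), let $n\to\infty$, and then let $\theta\to0$. We obtain $\kappa\ge\tau(1)-1+m^2$, which is the claim. □

REMARK 3. General convex functions admit no ratio independent of $n$. For $f(x)=\|x\|_1$ and $\theta=1$ we have $0\le f(x)-\xi^Tx\le2$ on $S_n$, so (7) gives $\kappa\ge n/2$.

## 4. Polytopes with more vertices

Lemma 1 is special to simplices. The next theorem shows that the conclusion of Theorem 1 fails as soon as $2n$ vertices are allowed.

THEOREM 4. *Let $Q$ be positive or negative definite, and let $N\ge n+1$. Then $f$ has an isotone rule on $\mathcal P_N$ of ratio $4\min\{n,4\ln(2N)\}$. If an isotone rule for $f$ on $\mathcal P_N$ has ratio $\kappa$, then*

$$\kappa\ge\tfrac1{50}\min\big\{n,\lfloor\log_{12}(N-n)\rfloor\big\}. \tag{8}$$

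*Proof.* After a linear change of variables and the subtraction of an affine function, $f(x)=\sigma\|x\|^2$ with $\sigma=\pm1$.

*Upper bound.* Let $\zeta$ be a standard Gaussian vector, and put

$$h_K(x,\zeta):=\max_{y\in K}\zeta^T(y-x),\qquad g_K(x):=\mathbb E\big[h_K(x,\zeta)\,h_K(x,\sigma\zeta)\big].$$

Since $h_K(x,\zeta)=h_K(0,\zeta)-\zeta^Tx$, the function $l_K=f-g_K$ is affine. (Its gradient is that of $f$ at the Steiner point of $K$.) For $x\in K$ both factors are nonnegative and increase with $K$, so this is an isotone rule.

With $v$ ranging over the vertices of $K$,

$$g_K(x)\le\mathbb E\max_v\big(\zeta^T(v-x)\big)^2\le\delta^2(K)\min\{n,4\ln(2N)\}.$$

The bound $n$ comes from $\mathbb E\|\zeta\|^2=n$. The logarithmic bound comes from Jensen's inequality and $\mathbb E\exp(\zeta_1^2/4)=\sqrt2$. Finally, (6) gives $\delta^2(K)\le4\varepsilon(K)$.

*Lower bound.* Let $d$ be the minimum in (8). We may assume $d\ge1$. By Lemma 2 there is an isotone rule of ratio $\kappa$ on the polytopes in $\mathbb R^d$ with at most $12^d$ vertices. We regard the gradient of $l_K$ as an estimator of the location of a random cell $K$, and argue as in the van Trees inequality [9].

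A maximal $1$-separated subset of the unit sphere has at most $3^d$ points, and its convex hull contains the ball of radius $1/2$. So there is a polytope $U$ with at most $3^d$ vertices lying between the balls of radii $d$ and $2d$ about $0$. Let $[x]$ be a measurable rounding to a lattice with $\|[x]-x\|\le1$.

Put $M=4^d$, and let $\omega_1,\dots,\omega_M$ be independent with density proportional to $e^{-\|\omega\|}$ on $\mathbb R^d$. For $z\in\mathbb R^d$ set

$$x_i=z+\omega_i,\qquad y=[x_1],\qquad K_t=\operatorname{conv}\{[x_1],\dots,[x_t]\}+U\quad(1\le t\le M).$$

These cells increase, have at most $12^d$ vertices, and contain the ball of radius $d$ about $y$. Let $a_t$ be the gradient of $l_{K_t}$. It is a symmetric function of $x_1,\dots,x_t$. It is measurable because only countably many cells occur.

All $K_t$ lie within distance $W:=\max_i\|\omega_i\|+1+2d$ of $z$, so $\varepsilon(K_t)\le W^2$. From $\mathbb Ee^{\|\omega_i\|/2}=2^d$ we get

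$$\Pr\big(\max_i\|\omega_i\|>2d\ln8+s\big)\le e^{-s/2}\qquad(s\ge0).$$

Consequently $(\mathbb EW^2)^{1/2}\le2d\ln8+\sqrt8+1+2d\le10d$.

The affine function $g_{K_t}-g_{K_{t-1}}$ is nonnegative on the ball of radius $d$ about $y$. Its value at $y$ is therefore at least $d\|a_t-a_{t-1}\|$. Summing over $t$ yields

$$\sum_{t=2}^M\mathbb E\|a_t-a_{t-1}\|\le\frac1d\,\mathbb E\,g_{K_M}(y)\le100\,\kappa d. \tag{9}$$

Comparing $g_{K_t}$ at opposite points of the same ball gives

$$\|a_t-2\sigma y\|\le\kappa\,\varepsilon(K_t)/(2d). \tag{10}$$

Let $G_t(z):=\mathbb Ea_t$. By (10), $a_t$ grows at most quadratically in $x_1,\dots,x_t$, so we may differentiate their density with respect to $z$ under the integral. With $u_i=\omega_i/\|\omega_i\|$ this gives

$$\operatorname{div}G_t(z)=\sum_{i=1}^t\mathbb E\,u_i^Ta_t=t\,\mathbb E\,u_t^Ta_t=t\,\mathbb E\,u_t^T(a_t-a_{t-1}).$$

The second equality uses symmetry. The third holds because $u_t$ has mean zero and is independent of $a_{t-1}$. By (9), for every $z$,

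$$\sum_{t=2}^M\frac\sigma t\operatorname{div}G_t(z)\le100\,\kappa d.$$

By (10), $G_t(z)-2\sigma z$ is bounded. The divergence theorem shows that the mean of $\sigma\operatorname{div}G_t$ over large cubes tends to $2d$. Since $\sum_{t=2}^M1/t\ge d$, we conclude that $2d^2\le100\,\kappa d$. □

## 5. Comparison with rectangles

For $c\in\mathbb R^n$ and a positive vector $r$, let $R(c,r)=\{c+u:|u|\le r\}$. Absolute values of vectors and matrices are taken entrywise. Averaging over $u$ and $-u$ shows that

$$\varepsilon(R(c,r))=\max_{|u|\le r}q(u)-\min_{|u|\le r}q(u). \tag{11}$$

The mean of the two McCormick underestimators [13] of each term of $f$ gives

$$l_{R(c,r)}(x)=f(c)+\nabla f(c)^T(x-c)-r^T|Q|r. \tag{12}$$

THEOREM 5. *For every quadratic $f$, the rule (12) is isotone and has the least ratio among all isotone rules on rectangles. The supremum of this least ratio over all $Q$ lies between $\sqrt{n/8}$ and $1+\sqrt{2n}$.*

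*Proof.* With $\sigma_{ij}=\operatorname{sign}Q_{ij}$, the gap of (12) at $c+u$ is

$$q(u)+r^T|Q|r=\tfrac12\sum_{i,j}|Q_{ij}|\big[(r_i+u_i)(r_j+\sigma_{ij}u_j)+(r_i-u_i)(r_j-\sigma_{ij}u_j)\big].$$

In each term with $Q_{ij}\ne0$, the factors are distances from $c+u$ to facets. Hence the rule is valid and isotone.

Now take any isotone rule of finite ratio, and fix $r$. Let $\Gamma$ be the supremum of its gaps over all $R(c,r)$. For $0<s\le r$, the coefficients of the polynomial $u\mapsto g_{R(c,s)}(c+u)$ are bounded functions of $c$. Apply to them an invariant mean, that is, a positive, normalized, translation invariant linear functional on the bounded functions on $\mathbb R^n$ (see [14]). We obtain

$$\bar g_s(u)=q(u)+a(s)^Tu+b(s),\qquad0\le\bar g_s(u)\le\Gamma\quad(|u|\le s).$$

Let $s'=s+he_j\le r$ with $h>0$. Since $R(c\pm he_j,s)\subset R(c,s')$, we have $\bar g_s(\pm w)\le\bar g_{s'}(\pm(w-he_j))$ for $|w|\le s$. Average the two inequalities and choose $w_i=\sigma_{ij}s_i$. Then

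$$b(s')-b(s)\ge q(w)-q(w-he_j)\ge s'^T|Q|s'-s^T|Q|s-2h^2|Q_{jj}|.$$

Pass from a vector near $0$ to $r$ in small coordinate steps. As $b\ge0$, we get $b(r)\ge r^T|Q|r$. It follows that

$$\Gamma\ge\tfrac12\big(\bar g_r(u)+\bar g_r(-u)\big)\ge q(u)+r^T|Q|r\qquad(|u|\le r).$$

Since (11) does not depend on $c$, the rule (12) is optimal.

The remaining estimates follow the pattern of [3]. Write $\varepsilon$ for (11), and put $A_{ij}=r_iQ_{ij}r_j$. Polarization gives $\eta^TA\xi\le\varepsilon$ for all sign vectors $\xi,\eta$. Khintchine's inequality $\mathbb E|a^T\xi|\ge\|a\|/\sqrt2$ for uniform signs [18] now yields

$$\varepsilon\ge\mathbb E\|A\xi\|_1\ge r^T|Q|r/\sqrt{2n}.$$

As $q(u)\le\varepsilon$ for $|u|\le r$, the ratio is at most $1+\sqrt{2n}$.

Conversely, let $Q_{jk}=n^{-1/2}\big(\cos\frac{2\pi jk}n+\sin\frac{2\pi jk}n\big)$ and $r=(1,\dots,1)$. This matrix is symmetric and orthogonal, with entries of modulus at most $\sqrt{2/n}$. Thus $r^T|Q|r\ge n\sqrt{n/2}$, while $\varepsilon\le2n$. □

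One may hope to remove this loss with a few more rows. In a *$k$-row rule*, each $l_R$ is a maximum of at most $k$ affine functions of $x$. Isotonicity and ratio are defined as before, with the same $\varepsilon(R)$. We call the rule *translation invariant* if $g_r(u):=g_{R(c,r)}(c+u)$ does not depend on $c$, as is the case for (12). The obstacle turns out to be an $\ell_1$-version of Valiant's matrix rigidity [19],

$$\Lambda_k(Q):=\inf\Big\{\sum_{i,j}|Q_{ij}-Z_{ij}|:\ \operatorname{rank}Z<k\Big\}.$$

THEOREM 6. *Let $Q\ne0$. If a translation invariant isotone $k$-row rule on rectangles has ratio $\kappa$, then*

$$\kappa\ge\frac{\Lambda_k(Q)}{9n\rho(Q)}. \tag{13}$$

*Suppose the entries of $Q$ on and above the diagonal are independent uniform signs. Then, with probability tending to $1$ as $n\to\infty$, every such rule with $k\le n/400$ has $\kappa\ge\sqrt n/216$.*

*Proof.* Let $B=(-1,1)^n$ and $r\in(1,3)^n$. The function $L_r:=q-g_r$ is convex on $B$ and nonincreasing in $r$. Its *pieces* are the distinct affine functions that agree with it on nonempty open subsets of $B$. Let $V_r$ be the span of the differences of their gradients, so that $\dim V_r<k$. Let $F(r)$ be the mean of $g_r$ over $\frac12B$. Then $F$ is nondecreasing in each coordinate, and $0\le F\le18\kappa n\rho(Q)$ by (11). We claim that

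$$\partial_jF(r)\ge\min_{v\in V_r}\|Qe_j-v\|_1 \tag{14}$$

at almost every point of every line parallel to $e_j$.

Along such a line, almost every $r$ has the following three properties.

- The derivative $\partial_jF(r)$ exists.
- The monotone function $\int_Bg_r$ is continuous along the line at $r$.
- There is a sequence $h\downarrow0$ along which $L_{r+he_j}$ has as many pieces as $L_r$.

The last property holds because a subset of a line has only countably many points that are isolated from the right.

Fix such an $r$ and such a sequence. The convex functions $L_{r+he_j}$ increase to $L_r$ almost everywhere, and hence everywhere on $B$. Their subgradients converge wherever $L_r$ is differentiable [16, Theorem 24.5]. So each piece of $L_r$ is a limit of pieces of $L_{r+he_j}$. Since the numbers of pieces agree, this accounts for all pieces of $L_{r+he_j}$ when $h$ is small.

At almost every $u\in\frac12B$, one piece of $L_r$ is strictly largest. Let $w\in V_r^\perp$ with $\|w\|_\infty\le\frac12$. The same piece is strictly largest at $u\pm w$. For small $h$, the corresponding piece of $L_{r+he_j}$ is therefore largest at $u$ and at $u\pm(w-he_j)$. Isotonicity and translation invariance give

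$$g_r(u\pm w)\le g_{r+he_j}\big(u\pm(w-he_j)\big).$$

Averaging over the two signs, we obtain

$$g_{r+he_j}(u)-g_r(u)\ge q(w)-q(w-he_j)=2h\,w^TQe_j-h^2Q_{jj}.$$

The left-hand side is nonnegative, so Fatou's lemma gives $\partial_jF(r)\ge2w^TQe_j$. Maximizing over $w$ proves (14), by linear programming duality.

The function $L_r(u)$ is monotone in $r$ and continuous in $u$, hence jointly measurable. The space $V_r$ is the range of the covariance matrix of $\nabla L_r(u)$ for $u$ uniform on $B$. Thus both sides of (14) are measurable in $r$. By Fubini's theorem, $\sum_j\partial_jF\ge\Lambda_k(Q)$ almost everywhere. The distributional derivatives of the monotone function $F$ dominate its pointwise derivatives. Mollifying $F$ and integrating along the diagonal of $(1,3)^n$ therefore gives $\sup F\ge2\Lambda_k(Q)$. This proves (13).

For random $Q$ we count sign patterns as in [2]. By Warren's theorem [20], $s$ polynomials of degree at most $2$ in $v\le s$ variables take at most $(8es/v)^v$ sign patterns without zeros. The products $XY^T$ with $X,Y\in\mathbb R^{n\times k}$ thus have at most $(4en/k)^{2nk}$ such patterns. For $k=\lfloor n/400\rfloor$ this is at most $e^{n^2/20}$.

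By Hoeffding's inequality, $Q$ differs from a given pattern in fewer than a quarter of its independent entries with probability at most $e^{-n^2/16}$. Each wrong sign contributes at least $1$ to the $\ell_1$-distance, and the products without zero entries are dense among the matrices of rank at most $k$. Hence $\Lambda_k(Q)\ge n^2/8$ with probability tending to $1$, and the same bound then holds for all smaller $k$. Finally, $\rho(Q)\le3\sqrt n$ with probability tending to $1$ [6]. Now apply (13). □

REMARK 4. All our lower bounds concern rules that depend on the cell alone. Within one fixed branching tree, monotonicity can be enforced by memory. The usual device is to retain the parent's bound [12]. Alternatively, one can lower a best affine underestimator by $\varepsilon(K)$ and keep it until $\varepsilon$ has halved. This gives ratio 4 for cells of any shape, but it compares a cell only with its ancestors.

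## 6. Conclusion

The linear relaxation of [15] can be made isotone without enlarging the subproblems or weakening their error estimate. The new rule needs no d.c. decomposition, and its error is within a factor 4 of the best affine error on every simplex. This is the best constant valid in all dimensions. No dimension-free constant exists for rectangles or for polytopes with $2n$ vertices, so simplices have a provable advantage in this part of the bounding step.

We have not run numerical experiments and make no claim about running times. For definite $Q$, Theorem 4 leaves open the growth of the optimal ratio when $N-n$ is small. In particular, we do not know whether it stays bounded for $N=n+2$.
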